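\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\DC}{{}_a^CD_t^{1/2}}
\newcommand{\DR}{{}_tD_b^{1/2}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

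\begin{document}

\title{Action principle and inverse problem for Lagrangians depending on fractional derivatives of functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Riewe's approach to dissipative mechanics, the equation of motion comes from a fractional action on $[a,b]$ in the limit $a\to b$. This limit has so far been taken formally, by means of an identity that turns out to be false. We prove an action principle that replaces it. For regular Lagrangians of any order, depending on Caputo half derivatives of nonlinear functions, the true extremals on consecutive short intervals converge to the solutions of an explicit ordinary differential equation. This equation differs from the formal one, and it can contain new nonlinear terms. We then solve the inverse problem, by giving necessary and sufficient conditions for a system of any order and dimension to arise in this way. In particular, a generic Newtonian system has a real autonomous fractional Lagrangian, locally in the position and with no auxiliary variables. A scalar jerk equation has one exactly when it is a polynomial of degree at most two in the acceleration. As an illustration, we give a polynomial Lagrangian for the R\"ossler system and show that its piecewise extremals follow all the orbits of a horseshoe.
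\end{abstract}

\noindent\textbf{Keywords:} Fractional action principle; inverse problem of the calculus of variations; nonlinear dissipative and chaotic systems

\section{Introduction}

Derivatives of non-integer order have been studied since the time of Leibniz \cite{SKM}, but they entered analytical mechanics only thirty years ago, in response to a specific difficulty. Bauer \cite{Bauer} had shown that a dissipative linear equation with constant coefficients is not an Euler--Lagrange equation. Riewe \cite{Riewe1,Riewe2} observed that the square of a half derivative in the Lagrangian ought to produce a first derivative, and hence a frictional force, in the equation of motion. The fractional calculus of variations grew out of this observation \cite{MT}.

The Euler--Lagrange equation of Riewe's Lagrangian on an interval $[a,b]$ is not the damped equation, because it contains a left derivative composed with a right one. Riewe therefore added the prescription $a\to b$. Lazo and Krumreich \cite{LK} reformulated it with Caputo derivatives and real Lagrangians, taking the limit at the midpoint of the interval. Nonlinear systems were reached by Lazo \cite{Lazo} and by Lazo, Frederico and Carvalho-Neto \cite{LFC}. These authors let the Lagrangian depend on fractional derivatives of nonlinear functions of the unknown, and they proposed Lagrangians for several chaotic third-order (jerk) equations. The passage to the equation of motion in \cite{LK,LFC} rests on the rule
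\begin{equation}\label{formal}
\DR\,\DC\longrightarrow-\frac{d}{dt}\qquad\Bigl(a\to b,\quad t=\frac{a+b}{2}\Bigr)
\end{equation}
or on its mirror image.

These works leave two basic questions open. Do the extremals of the fractional action approach the motions of a dissipative system? If they do, which systems can be obtained? The rule \eqref{formal} cannot answer either question. We show in Section~\ref{sec:calc} that it is false, and that the third-order term in the jerk equations of \cite{LFC} diverges in the midpoint limit.

Other treatments of friction avoid the limit by changing the variational problem. One can double the variables \cite{Bateman,CI,JO}, or pair a curve with its time reflection \cite{Torres1,Torres2}. Recently Koniukov and Nerukh \cite{KN}, who also question the exchange of left and right derivatives, used a complex contour derivative for linear friction. On the negative side, Dreisigmeyer and Young \cite{DY} extended Bauer's obstruction to a single action containing fractional derivatives. As for the inverse problem, its classical form is very restrictive \cite{Douglas}. Generalized Helmholtz conditions are known for second-order systems in which a non-conservative force is supplied separately from the Lagrangian \cite{MSC,BC}. To our knowledge, no convergence theorem and no solution of the inverse problem has been available for Riewe's principle.

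In the present work we answer both questions, for any order and any number of degrees of freedom. We give the limit $a\to b$ the following meaning: time is divided into short intervals, the action is stationary on each of them, and the momenta are continuous. Restarting the memory in this way has also been studied for Caputo initial value problems \cite{reset}. Our main results are the following.
\begin{itemize}
\item[(A)] For every regular Lagrangian these piecewise extremals exist, and they converge to the solutions of an explicit differential equation (Theorems~\ref{thm:step} and~\ref{thm:conv}). No rule of the form \eqref{formal} gives this equation, whatever the constant. One part of the fractional term is multiplied by $2/\pi$ and another by $\pi/2$.
\item[(B)] A system is such a limit if and only if it has divergence form, its leading coefficient is symmetric and invertible, and two differential forms computed at the states of rest are closed (Theorem~\ref{thm:inv}). The Lagrangian is constructed by quadratures.
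\end{itemize}

The article has five sections. Section~\ref{sec:calc} recalls the fractional operators and proves the estimates that take the place of the chain and Leibniz rules. Section~\ref{sec:main} contains the action principle and the solution of the inverse problem. Examples are given in Section~\ref{sec:ex}, and conclusions in Section~\ref{sec:concl}.

\section{The Riemann--Liouville and Caputo Calculus of Order One Half}\label{sec:calc}

The left and right Riemann--Liouville integrals of order $1/2$ are
\[
{}_aJ_t^{1/2}\phi(t)=\frac1{\sqrt\pi}\int_a^t\frac{\phi(\sigma)\,d\sigma}{\sqrt{t-\sigma}},\qquad
{}_tJ_b^{1/2}\phi(t)=\frac1{\sqrt\pi}\int_t^b\frac{\phi(\sigma)\,d\sigma}{\sqrt{\sigma-t}}.
\]
The left Caputo derivative and the right Riemann--Liouville derivative are
\[
\DC\phi={}_aJ_t^{1/2}\dot\phi,\qquad \DR\phi=-\frac d{dt}\,{}_tJ_b^{1/2}\phi .
\]
On the interval $[0,1]$, with variable $s$, we denote these four operators by $J_+$, $J_-$, $D_+$ and $D_-$. We have $J_+^2\phi=\int_0^s\phi$ and $J_-^2\phi=\int_s^1\phi$. The substitution $t=a+hs$, $h=b-a$, turns $\DC$ into $h^{-1/2}D_+$ and $\DR$ into $h^{-1/2}D_-$.

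Throughout, $r=3/2$, functions may be vector valued, and smooth means $C^\infty$. Let $\cH$ be the space of restrictions to $(0,1)$ of the Bessel potential space $H^{1/2,r}(\R)$. We use two known facts, which rely on $1/2<1/r$.

\begin{theorem}\label{thm:known}
\textup{(a) (\cite[Sections 11.2 and 18.4]{SKM})} Each of $J_+$ and $J_-$ is an isomorphism of $L^r(0,1)$ onto $\cH$.

\textup{(b) (\cite{Str})} Extend $f$ by zero outside $(0,1)$ and put
\[
\mathcal Sf(s)=\Bigl(\int_0^\infty\Bigl[\int_{-1}^1|f(s+\rho\tau)-f(s)|\,d\tau\Bigr]^2\frac{d\rho}{\rho^2}\Bigr)^{1/2}.
\]
Then $f\in\cH$ if and only if $\|f\|_\cH:=\|f\|_{L^r}+\|\mathcal Sf\|_{L^r(\R)}$ is finite, and this is an equivalent norm on $\cH$.
\end{theorem}

We work in the Banach spaces
\begin{align*}
\cZ&=\cH\cap L^\infty, & \|f\|_\cZ&=\|f\|_\cH+\|f\|_\infty,\\
\cX&=\{w\in W^{1,r}:\ D_+w\in L^\infty\}, & \|w\|_\cX&=|w(0)|+\|D_+w\|_\cZ,\\
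\cY&=\{\psi\in L^r:\ J_-\psi\in L^\infty\}, & \|\psi\|_\cY&=\|J_-\psi\|_\cZ,
\end{align*}
and $\cX_0=\{w\in\cX:w(0)=0\}$. By Theorem~\ref{thm:known}(a), the maps $D_+:\cX_0\to\cZ$ and $D_-:\cZ\to\cY$ are isomorphisms, with inverses $J_+$ and $J_-$. Hence
\begin{equation}\label{iso}
\cT=D_-D_+:\cX_0\longrightarrow\cY\quad\text{is an isomorphism.}
\end{equation}
From $w=w(0)+J_+D_+w$ and $1=J_+\bigl((\pi s)^{-1/2}\bigr)$ we get $W^{1,r}\subset\cZ$. Thus there are continuous inclusions
\[
W^{1,\infty}\subset\cX\subset W^{1,r}\subset\cZ\subset L^\infty\subset\cY\subset L^r .
\]

Fractional derivatives obey no simple chain rule or Leibniz rule. The following estimates are a sufficient substitute.

\begin{lemma}\label{lem:tame}
Let $\Theta$ be smooth near a compact convex set that contains the point $c$ and the values of the functions to which $\Theta$ is applied.
\begin{itemize}
\item[\textup{(a)}] For $f,g\in\cZ$ we have $\|fg\|_\cZ\le\|f\|_\infty\|g\|_\cZ+\|g\|_\infty\|f\|_\cZ$ and $\|\Theta(f)-\Theta(c)\|_\cZ\le\sup|\Theta'|\,\|f-c\|_\cZ$.
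\item[\textup{(b)}] For $y\in\cX$ with $y(0)=c$, and with $C$ depending only on $\sup|\Theta''|$,
\[
\|\Theta(y)-\Theta(c)-\Theta'(c)(y-c)\|_\cX\le C\|y-c\|_\infty\|y-c\|_\cX .
\]
\item[\textup{(c)}] For $g\in W^{1,1}$ and $\psi\in\cY$ we have $\|g\psi\|_\cY\le C\|g\|_\infty\|\psi\|_\cY+\|g'\|_{L^1}\|J_-\psi\|_\infty$.
\item[\textup{(d)}] The map $f\mapsto\Theta(f)$ is smooth on $\cZ$ and on $\cX$. It is bounded on bounded sets, and so is each of its derivatives.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The corresponding inequalities hold for the values and the differences of the zero extensions. So they follow from Theorem~\ref{thm:known}(b).

(b) We may assume that $c$, $\Theta(0)$ and $\Theta'(0)$ vanish. Put $\delta=\|y\|_\infty$ and $\lambda=\|D_+y\|_\infty$. Since $|(\Theta(y))'|\le C\delta|y'|$, Theorem~\ref{thm:known}(a) gives the required bound on $\|D_+\Theta(y)\|_\cH$. For the supremum norm, fix $s$ and set
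\[
e(\sigma)=\Theta(y(\sigma))-\Theta(y(s))-\Theta'(y(s))\bigl(y(\sigma)-y(s)\bigr).
\]
From $y=J_+D_+y$ we get $|y(s)-y(\sigma)|\le C\lambda|s-\sigma|^{1/2}$, so $|e(\sigma)|\le C\min(\delta^2,\lambda^2|s-\sigma|)$. For almost every $s$, an integration by parts gives
\[
\sqrt\pi\,\bigl[D_+\Theta(y)-\Theta'(y)D_+y\bigr](s)=\int_0^s\frac{e'(\sigma)\,d\sigma}{\sqrt{s-\sigma}}
=-\frac{e(0)}{\sqrt s}-\frac12\int_0^s\frac{e(\sigma)\,d\sigma}{(s-\sigma)^{3/2}} .
\]
Both terms on the right are $O(\delta\lambda)$, because $\int_0^\infty\min(\delta^2,\lambda^2\tau)\tau^{-3/2}d\tau=4\delta\lambda$. The term $\Theta'(y)D_+y$ is $O(\delta\lambda)$ as well.

(c) By Theorem~\ref{thm:known}(a), $\|J_-(g\psi)\|_\cH\le C\|g\|_\infty\|\psi\|_\cY$. Write $g=g(0)+\int_0^1g'(\tau)\mathbf 1_{(\tau,1)}\,d\tau$. It then suffices to prove that
\[
\|J_-(\mathbf 1_{(\tau,1)}\psi)\|_\infty\le\|J_-\psi\|_\infty .
\]
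For $s>\tau$ the two functions coincide. For $s<\tau$, the function
\[
k(\rho)=\frac{\sqrt{\tau-s}}{\pi(\rho-s)\sqrt{\rho-\tau}}
\]
is a probability density on $(\tau,\infty)$, and $\int_\tau^\sigma(\sigma-\rho)^{-1/2}k(\rho)\,d\rho=(\sigma-s)^{-1/2}$ for $\sigma>\tau$. Fubini's theorem gives $J_-(\mathbf 1_{(\tau,1)}\psi)(s)=\int_\tau^1k\,J_-\psi\,d\rho$, and the inequality follows.

(d) By (a) and (b), every smooth $\Theta$ maps bounded sets of either space to bounded sets. In particular multiplication is a bounded bilinear map. Taylor's formula reads $\Theta(f+g)=\Theta(f)+\Theta'(f)g+\Theta_2(f,f+g)(g,g)$ with $\Theta_2$ smooth. Hence the Fr\'echet derivative exists and is multiplication by $\Theta'(f)$. The claim follows by induction.
\end{proof}

The constants in the action principle come from the next computation.

\begin{lemma}\label{lem:const}
Let $\gamma=\cT s$ and $\chi=\cT^{-1}1$. Then
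\[
\gamma(s)=\frac2\pi\Bigl(\frac1{\sqrt{1-s}}-\artanh\sqrt{1-s}\Bigr),\qquad \int_0^1\gamma\,ds=\frac2\pi,\qquad \chi(1)=\frac2\pi .
\]
\end{lemma}

\begin{proof}
We have $D_+s=2\sqrt{s/\pi}$, and therefore
\[
J_-D_+s=\frac2\pi\int_s^1\sqrt{\frac{\sigma}{\sigma-s}}\,d\sigma=\frac2\pi\bigl(\sqrt{1-s}+s\artanh\sqrt{1-s}\bigr).
\]
This function has derivative $-\gamma$, and it takes the values $2/\pi$ at $s=0$ and $0$ at $s=1$. Finally, $\chi=J_+J_-1$ and $J_-1=2\sqrt{(1-s)/\pi}$ give $\chi(1)=2/\pi$.
\end{proof}

\begin{remark}\label{rem:false}
For $q(t)=t$, the midpoint value of $\DR\,\DC q$ is $\gamma(1/2)=0.339\ldots$ on every interval, while \eqref{formal} predicts $-1$. For $q(t)=t^2/2$, the midpoint value of $\frac d{dt}\DR\,\DC\dot q$ is
\[
\frac{\gamma'(1/2)}{b-a}=\frac{4\sqrt2}{\pi(b-a)},
\]
which diverges as $a\to b$. This is the term meant to produce the third derivative in \cite{LFC}.
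\end{remark}

\section{The Action Principle and Its Inverse Problem}\label{sec:main}

\subsection{Piecewise extremals and the limit equation}

Let $U\subset\R^d$ be open and convex, and let $n\ge0$. We write $q_0\in U$ and $q_1,q_2,\ldots\in\R^d$ for the variables that stand for a curve $q$ and its derivatives. We put
\[
x=(q_0,\dots,q_{n-1}),\qquad u=q_n,\qquad y=(x,u),\qquad v=(q_1,\dots,q_n),
\]
so that $\dot x=v$ along a curve. For $n=0$, the variables $x$ and $v$ are absent. Given smooth functions $F(y)\in\R^m$ and $L(y,z)\in\R$, we consider the action
\begin{equation}\label{action}
S_{a,b}[q]=\int_a^bL(y,z)\,dt,\qquad y=(q,\dot q,\dots,q^{(n)}),\quad z=\DC F(y).
\end{equation}
The choice $d=1$, $F=(f(q_0),g(q_n))$ is the autonomous half-order case of \cite{LFC}. We regard $F$ as part of the Lagrangian, and we define
\[
L_0(y)=L(y,0),\qquad B(y)=\partial_z^2L(y,0),\qquad
G=F'^{\,T}BF'=\begin{pmatrix}G_{xx}&G_{xu}\\G_{ux}&G_{uu}\end{pmatrix}.
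\]

\begin{definition}[Regular Lagrangian]
Assume that $\partial_zL(y,0)=0$ for all $y$. The Lagrangian is \emph{regular of order} $N=2n$ (the even case, $n\ge1$) if $F$ does not depend on $u$ and $\partial_u^2L_0$ is everywhere invertible. It is \emph{regular of order} $N=2n+1$ (the odd case) if $G_{uu}$ is everywhere invertible.
\end{definition}

The autonomous examples of \cite{LFC} are regular of order three. The first assumption excludes terms such as $\DC q$, whose force $(\pi(b-t))^{-1/2}$ blows up as $a\to b$. We use half derivatives because the square of a derivative of order $\alpha$ gives a force that scales like $(b-a)^{1-2\alpha}$.

Let $\cU=\cZ$ in the even case and $\cU=\cX$ in the odd case. A curve $q\in C^n[a,b]$ is \emph{admissible} if $q^{(n)}$, rescaled to $[0,1]$, belongs to $\cU$. Every curve of class $C^{n+1}$ is admissible. An \emph{extremal} is an admissible curve at which \eqref{action} is stationary for all smooth variations $\eta$ such that $\eta,\dots,\eta^{(n)}$ vanish at $a$ and $b$.

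For an admissible curve, Lemma~\ref{lem:tame} shows, after rescaling, that $F(y)\in\cX$ and that $z$ and $\partial_zL(y,z)$ lie in $\cZ$. So we can define the $L^r$ functions
\begin{equation}\label{omega}
R=\DR\,\partial_zL(y,z),\qquad \omega_i=\partial_{q_i}L(y,z)+(\partial_{q_i}F)^TR\quad(0\le i\le n).
\end{equation}
The variation of $z$ is $\DC\phi$, where $\phi=\sum_i\partial_{q_i}F\,\eta^{(i)}$. Since ${}_tJ_b^{1/2}\partial_zL=\int_t^bR$, Fubini's theorem gives
\begin{equation}\label{parts}
\int_a^b\partial_zL\cdot\DC\phi\,dt=\int_a^bR\cdot\bigl(\phi-\phi(a)\bigr)\,dt .
\end{equation}
Here $\phi(a)=0$, so $\delta S_{a,b}=\int\sum_i\omega_i\cdot\eta^{(i)}dt$. The extremals are therefore the distributional solutions of
\begin{equation}\label{EL}
\sum_{i=0}^n\Bigl(-\frac d{dt}\Bigr)^i\omega_i=0,
\end{equation}
which is the Euler--Lagrange equation of \cite{LFC}. Equivalently, there are momenta $p=(p_1,\dots,p_n)\in W^{1,r}$ such that, with $p_0=0$,
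\begin{equation}\label{mom}
\dot p_{i+1}=\omega_i-p_i\quad(0\le i<n),\qquad p_n=\omega_n .
\end{equation}

\begin{definition}[Piecewise extremal]\label{def:pw}
Let $0=t_0<t_1<\cdots$ be a partition of $[0,T]$ or of $[0,\infty)$. A \emph{piecewise extremal} is a curve of class $C^{N-n-1}$ that is an extremal of $S_{t_k,t_{k+1}}$ on each $[t_k,t_{k+1}]$, and whose momenta are continuous at the nodes $t_k$.
\end{definition}

Continuity of the momenta says that \eqref{EL} holds across the nodes, when $a$ and $b$ denote the ends of the current interval. For a classical Lagrangian the definition gives the usual motions, whatever the partition. For the friction Lagrangian of Section~\ref{sec:ex1}, a piecewise extremal is just a $C^1$ curve that makes each action stationary.

The \emph{state} of an extremal is
\[
\xi=(y,p_1,\dots,p_{N-n-1})\in\Xi=U\times\R^{(N-1)d}.
\]
In the odd case $\xi=(y,p)$, and the matching conditions of Definition~\ref{def:pw} say that $\xi$ is continuous. In the even case $z$ is continuous on $[a,b]$ and $z(a)=0$, so $p_n(a)=\partial_uL_0(y(a))$. The matching conditions for the next initial state $\xi^+$ are then
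\begin{equation}\label{match}
\kappa(\xi^+)=(x(b),p(b)),\qquad\text{where}\quad\kappa(\xi)=(x,p_1,\dots,p_{n-1},\partial_uL_0(y)).
\end{equation}
By regularity, $\kappa$ is a local diffeomorphism.

We now write down the limit equation. Define the symmetric matrix
\begin{equation}\label{Ghat}
\widehat G=\frac2\pi\,G\quad\text{(even case)},\qquad
\widehat G=\frac\pi2\bigl(G-\diag(\Sigma,0)\bigr)+\frac2\pi\diag(\Sigma,0)\quad\text{(odd case)},
\end{equation}
where $\Sigma=G_{xx}-G_{xu}G_{uu}^{-1}G_{ux}$ is the Schur complement. Let $\widehat G_{ij}$, $0\le i,j\le n$, be the $d\times d$ blocks of $\widehat G$, and let $d_t=\sum_iq_{i+1}\cdot\partial_{q_i}$ be the total derivative. The \emph{limit equation} is $E_L=0$, where
\begin{equation}\label{limit}
E_L=\sum_{i=0}^n(-d_t)^i\,\widehat\omega_i,\qquad \widehat\omega_i=\partial_{q_i}L_0+\sum_{j=0}^n\widehat G_{ij}\,q_{j+1}.
\end{equation}
It has order $N$. Its leading coefficient is $(-1)^n\partial_u^2L_0$ in the even case and $(-1)^n\frac\pi2G_{uu}$ in the odd case.

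Define the momenta of \eqref{limit} by $p_n=\widehat\omega_n$ and $p_i=\widehat\omega_i-d_tp_{i+1}$. For $1\le i\le N-n-1$, the function $p_i$ depends on $q_0,\dots,q_{N-i}$ and is affine in $q_{N-i}$ with an invertible coefficient. Hence $(q_0,\dots,q_{N-1})\mapsto\xi$ is a diffeomorphism of $\Xi$. We write the limit equation in these coordinates as $\dot\xi=X(\xi)$. It is the system $\dot x=v$ together with \eqref{mom}, where $\omega_i$ is replaced by $\widehat\omega_i$ and $q_{n+1}=\dot u$.

\subsection{The fractional action principle}

\begin{theorem}[Extremals on a short interval]\label{thm:step}
Let $L$ be regular and let $K\subset\Xi$ be compact. There are $\delta,h_0,C>0$ such that the following holds for all $\xi\in K$ and $0<h=b-a\le h_0$.
\begin{itemize}
\item[\textup{(a)}] Exactly one extremal on $[a,b]$ has initial state $\xi$ and satisfies $|y-y(a)|\le\delta$ and $|z|\le\delta$. Its state stays within $Ch$ of $\xi$.
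\item[\textup{(b)}] Exactly one state $\Phi_h(\xi)$ within $\delta$ of $\xi$ meets the matching conditions at $b$, and
\begin{equation}\label{Phi}
\Phi_h(\xi)=\xi+hX(\xi)+h^{3/2}\rho(\sqrt h,\xi)
\end{equation}
with $\rho$ smooth. If $L$ is even in $z$, the last term is $O(h^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: rescaling.} Let $y^0$ and $p^0$ be the initial values determined by $\xi$. Put $\ep=\sqrt h$ and
\[
t=a+\ep^2s,\qquad y=y^0+\ep^2w,\qquad p=p^0+\ep^2\varpi,\qquad z=\ep\zeta,
\]
where $w=(w_0,\dots,w_n)=(w_x,w_u)$. For a function $\Theta(y)$ write $[\Theta]=\int_0^1\Theta'(y^0+\theta\ep^2w)\,d\theta$, so that $\Theta(y)-\Theta(y^0)=\ep^2[\Theta]w$. Since $\partial_zL(y,0)=0$, Taylor's formula with integral remainder gives
\[
\partial_zL=\widetilde B(y,z)z,\qquad \partial_uL=\partial_uL_0+Q(y,z)(z,z),
\]
with $\widetilde B$ and $Q$ smooth and $\widetilde B(y,0)=B(y)$. The powers of $\ep$ cancel in \eqref{omega}, and we obtain
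\begin{equation}\label{resc}
\zeta=D_+([F]w),\qquad R=D_-\bigl(\widetilde B(y,\ep\zeta)\zeta\bigr),\qquad \omega=\partial_yL(y,\ep\zeta)+F'(y)^TR .
\end{equation}
With $\varpi_0=0$, the equations of an extremal become
\begin{align}
w_i(s)&=\int_0^s(q^0_{i+1}+\ep^2w_{i+1})\,d\sigma &&(0\le i<n),\label{E1}\\
\varpi_{i+1}(s)&=\int_0^s(\omega_i-p_i^0-\ep^2\varpi_i)\,d\sigma &&(0\le i<n),\label{E2}
\end{align}
together with one of
\begin{align}
\omega_n&=p_n^0+\ep^2\varpi_n&&\text{(odd case)},\label{E3o}\\
[\partial_uL_0]w+Q(y,\ep\zeta)(\zeta,\zeta)&=\varpi_n&&\text{(even case)}.\label{E3e}
\end{align}

The unknown $W=(w_x,\varpi,w_u)$ lies in $\cX_0\times W^{1,r}\times\cX_0$ in the odd case, and in $\cX_0\times W^{1,r}\times\cZ$ in the even case. In the even case $\partial_uF=0$, so expressions such as $[F]w$ and $G\cT w$ involve only $w_x$. Write the system as $\cF(\ep,\xi,W)=0$. The map $\cF$ takes values in $\cX_0\times W^{1,r}\times\cY$ in the odd case, and in $\cX_0\times W^{1,r}\times\cZ$ in the even case.

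This map is built from bounded linear maps, superposition operators on $\cX$ and $\cZ$, and the product $\cX\times\cY\to\cY$. Here $\ep$ and $\xi$ are treated as constant functions. By Lemma~\ref{lem:tame}(c) and (d), $\cF$ is smooth with bounded derivatives when $W$ is in a given ball, $\xi$ is near $K$ and $|\ep|$ is small. This includes $\ep=0$.

\emph{Step 2: the system at $\ep=0$.} Now all coefficients are evaluated at $y^0$, and
\[
\zeta=F'D_+w,\qquad \omega=\partial_yL_0+G\,\cT w .
\]
In the odd case, $\cF(0,\xi,\cdot)$ is triangular in the order $w_x,w_u,\varpi$, with diagonal terms $I$, $G_{uu}\cT$, $I$. In the even case it is triangular in the order $w_x,\varpi,w_u$, with diagonal terms $I$, $I$, $\partial_u^2L_0$. By regularity and \eqref{iso}, it is bijective. Its inverse $\mathcal G_\xi$ is a polynomial map of degree at most two, with coefficients smooth in $\xi$.

We compute the solution $\mathcal G_\xi(0)$. Equation \eqref{E1} gives $w_x=sv$. In the even case $\omega_i=\partial_{q_i}L_0+\gamma\sum_{j<n}G_{ij}q_{j+1}$, so $\int_0^1\omega_i\,ds=\widehat\omega_i$ by Lemma~\ref{lem:const}.

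In the odd case put $c=p_n^0-\partial_uL_0$. Equation \eqref{E3o} reads $\gamma\,G_{ux}v+G_{uu}\cT w_u=c$, and hence
\[
w_u=G_{uu}^{-1}\bigl(\chi\,c-s\,G_{ux}v\bigr).
\]
Set $q_{n+1}=w_u(1)$. By Lemma~\ref{lem:const}, $c=\frac\pi2(G_{ux}v+G_{uu}q_{n+1})$, which says that $p_n^0=\widehat\omega_n$. The $x$ block of $G\cT w$ is $\gamma\,\Sigma v+G_{xu}G_{uu}^{-1}c$. Its integral over $[0,1]$ is
\[
\frac2\pi\Sigma v+\frac\pi2(G_{xx}-\Sigma)v+\frac\pi2G_{xu}q_{n+1},
\]
so again $\int_0^1\omega_i\,ds=\widehat\omega_i$.

In both cases $w_x(1)=v$ and $\varpi_{i+1}(1)=\widehat\omega_i-p_i^0$. Thus, at $\ep=0$,
\begin{equation}\label{endvalues}
(w(1),\varpi(1))=X(\xi)\quad\text{(odd case)},\qquad (w_x(1),\varpi(1))=\kappa'(\xi)X(\xi)\quad\text{(even case)}.
\end{equation}

\emph{Step 3: an a priori bound.} Consider any extremal with initial state in $K$ such that $|y-y^0|\le\delta$ and $|z|\le\delta$, and assume $\ep\le\delta\le1$. We take $\delta$ so small that $y$ stays in a fixed compact set. The constants below do not depend on $\delta$, on $\ep$ or on the extremal. Let $\|w\|=\|w_x\|_\cX+\|w_u\|_\cU$, which is finite by admissibility.

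Lemma~\ref{lem:tame}(b) gives $\|\zeta-F'(y^0)D_+w\|_\cZ\le C\delta\|w\|$, and in particular $\|\zeta\|_\cZ\le C\|w\|$. Since $\ep\|\zeta\|_\infty\le\delta$, Lemma~\ref{lem:tame}(a) gives
\[
\bigl\|\bigl(\widetilde B(y,z)-B(y^0)\bigr)\zeta\bigr\|_\cZ\le C\delta\|\zeta\|_\cZ+C\|\zeta\|_\infty\bigl(\ep^2\|w\|+\ep\|\zeta\|_\cZ\bigr)\le C\delta\|w\| .
\]
Therefore $\|R-B(y^0)F'(y^0)\cT w\|_\cY\le C\delta\|w\|$. We also have $\|J_-R\|_\infty=\|\widetilde B\zeta\|_\infty\le C\delta/\ep$. Lemma~\ref{lem:tame}(c) now yields
\[
\|(F'(y)-F'(y^0))^TR\|_\cY\le C\delta\|w\|+C\ep^2\|w\|\,\frac\delta\ep\le C\delta\|w\| .
\]
As $\partial_yL(y,z)$ is bounded, we conclude that
\begin{equation}\label{apriori}
\|\omega-G(y^0)\cT w\|_\cY\le C(1+\delta\|w\|).
\end{equation}
The integrands in \eqref{E1} are components of $y$, so $\|w_x\|_\cX\le C$. Induction on $i$ in \eqref{E2} gives $\|\varpi\|_{W^{1,r}}\le C(1+\|\omega\|_\cY)$.

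In the odd case it follows that $\|\varpi\|_{W^{1,r}}\le C(1+\|w\|)$. Then \eqref{E3o} and \eqref{apriori} give
\[
\|G_{uu}(y^0)\cT w_u\|_\cY\le C(1+\delta\|w\|).
\]
In the even case $\zeta$ and $G\cT w$ depend only on $w_x$. Hence $\|\zeta\|_\cZ\le C$ and $\|\varpi\|_{W^{1,r}}\le C(1+\delta\|w\|)$. By Lemma~\ref{lem:tame}(a), the term $Q(\zeta,\zeta)$ in \eqref{E3e} has norm at most $C(1+\ep^2\|w\|)$ in $\cZ$. The same lemma, applied to the first-order Taylor remainder of $\partial_uL_0$, shows that $[\partial_uL_0]w$ differs from $(\partial_uL_0)'(y^0)w$ by at most $C\delta\|w\|$ in $\cZ$. So
\[
\|\partial_u^2L_0(y^0)\,w_u\|_\cZ\le C(1+\delta\|w\|).
\]
In both cases $\|w\|\le C(1+\delta\|w\|)$. We fix $\delta$ with $C\delta\le1/2$, and we obtain a uniform bound $\|W\|\le C_*$.

\emph{Step 4: existence, uniqueness and expansion.} Enlarge $C_*$ so that it exceeds $1+\|\mathcal G_\xi(0)\|$ for $\xi$ near $K$. The equation $\cF=0$ is equivalent to
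\[
W=\mathcal G_\xi\bigl(\cF(0,\xi,W)-\cF(\ep,\xi,W)\bigr).
\]
On the ball $\|W\|\le C_*$, the argument of $\mathcal G_\xi$ and its derivative in $W$ are $O(\ep)$. For small $|\ep|$ the right side is therefore a contraction of this ball. It has a unique fixed point $W(\ep,\xi)$, which is smooth in $(\ep,\xi)$.

This fixed point defines a solution with $y-y^0=O(h)$, $p-p^0=O(h)$ and $z=O(\sqrt h)$. In the even case we must still check that $u$ is continuous and that $u(a)=q_n^0$. Both follow from the implicit function theorem applied to $\partial_uL(x,u,z)=p_n$, because $x$, $z$ and $p_n$ are continuous and $z(a)=0$. With Step 3, this proves (a).

The final values of $(y,p)$ in the odd case, and of $(x,p)$ in the even case, are smooth functions of $(\ep,\xi)$. By \eqref{endvalues}, they equal $\xi+\ep^2X+O(\ep^3)$ and $\kappa(\xi)+\ep^2\kappa'X+O(\ep^3)$, respectively. We may assume that $\delta$ was chosen so that $\kappa$ is injective on balls of radius $\delta$ centred in $K$. Then \eqref{match} gives \eqref{Phi}. If $L$ is even in $z$, then $\cF$ is even in $\ep$, and so are $W$ and $\Phi$.
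\end{proof}

Iterating Theorem~\ref{thm:step} along a partition produces \emph{the piecewise extremal issuing from} $\xi$. It is defined as long as the states at the nodes remain in $K$.

\begin{theorem}[Fractional action principle]\label{thm:conv}
Let $L$ be regular, and let $\bar\xi$ be the state of a solution of $E_L=0$ on $[0,T]$. For every partition of $[0,T]$ of sufficiently small mesh $h$, the piecewise extremal issuing from $\bar\xi(0)$ exists on $[0,T]$, and its state satisfies
\[
\sup_{0\le t\le T}|\xi(t)-\bar\xi(t)|\le C\sqrt h .
\]
If $L$ is even in $z$, the bound is $Ch$. For given $T$, these statements are uniform over the solutions that stay in a given compact set.
\end{theorem}

\begin{proof}
Let $K$ be a compact neighbourhood of that set. Put $h_k=t_{k+1}-t_k$, $\xi_{k+1}=\Phi_{h_k}(\xi_k)$ and $\Delta_k=|\xi_k-\bar\xi(t_k)|$. As long as $\xi_k\in K$, \eqref{Phi} gives
\[
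\Delta_{k+1}\le(1+Ch_k)\Delta_k+Ch_k\sqrt h .
\]
Hence $\Delta_k\le CTe^{CT}\sqrt h$, and for small $h$ the states never leave $K$. Between the nodes we use Theorem~\ref{thm:step}(a). When $L$ is even in $z$, we may replace $\sqrt h$ by $h$ throughout.
\end{proof}

\begin{remark}
Along the solutions of the limit equation,
\[
\frac d{dt}\Bigl(\sum_{i=1}^np_i\cdot q_i-L_0\Bigr)=\dot y\cdot\widehat G\,\dot y ,
\]
so the fractional term does change the energy. This does not conflict with \cite{Bauer,DY}. As in Hamilton's principle, each action is varied with its ends fixed. A piecewise extremal is in general not stationary for the sum of the actions under variations that move the nodes, because of the term $\phi(a)$ in \eqref{parts}.
\end{remark}

The expansion \eqref{Phi} also gives information for all times, at a fixed positive mesh. The two arguments below are the standard ones for one-step discretizations \cite{KL} and for inverse shadowing \cite{KO}.

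\begin{corollary}[Attractors and chaos]\label{cor:long}
Let $L$ be regular and let $\eta>0$. Each of the following statements holds for all partitions of $[0,\infty)$ of sufficiently small mesh.
\begin{itemize}
\item[\textup{(a)}] Let $\mathcal A$ be a compact asymptotically stable set of $X$, and let $K_0$ be a compact subset of its basin. The piecewise extremals issuing from $K_0$ exist for all $t\ge0$, and eventually their states stay within $\eta$ of $\mathcal A$.
\item[\textup{(b)}] Let $\cP$ be an iterate of a Poincar\'e map of $X$ on a transversal piece of hyperplane $\Pi$, and let $\Lambda$ be a compact uniformly hyperbolic invariant set of $\cP$. For every trajectory $\bar\xi$ starting in $\Lambda$, there are a piecewise extremal and an increasing homeomorphism $\theta$ of $[0,\infty)$ such that $|\xi(t)-\bar\xi(\theta(t))|\le\eta$ for all $t\ge0$.
\end{itemize}
\end{corollary}

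\begin{proof}
(a) Choose compact neighbourhoods $K_2\subset\operatorname{int}K_1$ of $\mathcal A$ in its basin, such that the trajectories from $K_1$ stay within $\eta/2$ of $\mathcal A$. Choose $T$ such that the flow maps $K_0\cup K_1$ into $K_2$ at all times $t\ge T$. Now apply Theorem~\ref{thm:conv} on successive intervals that end at nodes and have lengths in $[T,T+1]$. Each of them ends with a state in $K_1$.

(b) Take for $K$ a compact neighbourhood of the trajectories through $\Lambda$, and interpolate the states $\xi_k$ linearly in time. The resulting polygons satisfy $|\dot\xi-X(\xi)|\le C\sqrt h$, and they lie within $Ch$ of the true states. The map $\Phi_h$ is $C^1$-close to the identity. So each point $\xi\in\Pi$ near $\Lambda$ and each time $\tau\ge0$ determine a polygon that passes through $\xi$ at time $\tau$, and its future depends continuously on $(\xi,\tau)$. By Gronwall's inequality and transversality, it meets $\Pi$ at a unique time $\tau'(\xi,\tau)$ near $\tau$ plus the return time of $\xi$. The meeting point is $\widetilde\cP(\xi,\tau)=\cP(\xi)+O(\sqrt h)$, and both $\tau'$ and $\widetilde\cP$ are continuous.

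Let $\lambda_j=\cP^j(\bar\xi(0))$. By hyperbolicity, the equations
\[
e_{j+1}-\cP'(\lambda_j)e_j=g_j\qquad(0\le j<k)
\]
have a linear solution operator $g\mapsto e$ that is bounded in the supremum norm, uniformly in $k$ and $\lambda_0$. It is obtained by summing the stable components forward and the unstable ones backward. Given $e$ with $\max_j|e_j|\le\eta_1$, define $\tau_0=0$, $\tau_{j+1}=\tau'(\lambda_j+e_j,\tau_j)$ and
\[
g_j=\widetilde\cP(\lambda_j+e_j,\tau_j)-\lambda_{j+1}-\cP'(\lambda_j)e_j=O(\eta_1^2+\sqrt h).
\]
Take first $\eta_1$ and then $h$ small. The solution operator applied to this $g$ defines a continuous map of the ball $\max_j|e_j|\le\eta_1$ into itself. A Brouwer fixed point is a single polygon whose first $k$ returns are within $\eta_1$ of the $\lambda_j$.

The initial points of such polygons form nonempty nested compact sets, so one initial point works for all $k$. Let $\theta$ be the piecewise linear map that sends each $\tau_j$ to the corresponding return time of $\bar\xi$. Then $|\xi(t)-\bar\xi(\theta(t))|\le C(\eta_1+\sqrt h)$.
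\end{proof}

\subsection{Solution of the inverse problem}

Let $N\ge1$ and $n=\lfloor N/2\rfloor$. For a smooth function $E(q_0,\dots,q_N)$ with values in $\R^d$, we put
\[
e_0(q)=E(q,0,\dots,0),\qquad e_k(q)=\partial_{q_k}E(q,0,\dots,0)\quad(k\ge1).
\]
Greek indices denote components.

\begin{theorem}[Inverse problem]\label{thm:inv}
There is a regular Lagrangian of order $N$ with $E_L=E$ if and only if the following conditions hold.
\begin{itemize}
\item[\textup{(i)}] $E$ has divergence form: $E=\sum_{i=0}^n(-d_t)^i\sigma_i$. Here the $\sigma_i$ are smooth functions of $y$ if $N$ is even, and smooth functions of $(y,q_{n+1})$, affine in $q_{n+1}$, if $N$ is odd.
\item[\textup{(ii)}] The matrix $\partial_{q_N}E$ is everywhere symmetric and invertible.
\item[\textup{(iii)}] The forms $\sum(e_0)_\alpha\,dq^\alpha$ and $\sum(e_1)_{\alpha\beta}\,dq^\alpha\wedge dq^\beta$ on $U$ are closed.
\end{itemize}
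The Lagrangian can then be chosen of the form $L_0(y)+\frac12z\cdot B(y)z$.
\end{theorem}

In mechanical terms, (iii) says that the force at rest has a scalar potential and that the gyroscopic force at rest has a vector potential. Away from rest, only the leading coefficient has to satisfy a symmetry condition.

\begin{proof}
Let $\cV$ be the vector space of all expressions
\[
E[\ell,H]=\sum_{i=0}^n(-d_t)^i\Bigl(\partial_{q_i}\ell+\sum_{j=0}^nH_{ij}q_{j+1}\Bigr),
\]
where $\ell(y)$ is smooth and $H(y)$ is a smooth symmetric matrix. In the even case we require $H_{in}=H_{ni}=0$ for all $i$. When we specify some blocks of $H$, the transposed blocks are fixed by symmetry, and all other data are zero.

We write $E\equiv E'$ if $E-E'$ vanishes, together with its first derivatives, on the set $\{q_1=q_2=\dots=0\}$. The operator $d_t$ preserves this relation, and $d_t(c(q_0)q_j)\equiv c(q_0)q_{j+1}$ for $j\ge1$.

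\emph{Necessity.} Conditions (i) and (ii) are clear from \eqref{limit}. We show that every element of $\cV$ satisfies (iii). Only the terms with $i=0$ and $i=1$ contribute to $e_0$ and $e_1$. Put $V(q)=\ell(q,0)$ and $A(q)=\partial_{q_1}\ell(q,0)$, with $A=0$ if $n=0$. Then
\begin{equation}\label{rest}
e_0=\nabla V,\qquad (e_1)_{\alpha\beta}=\partial_\alpha A_\beta-\partial_\beta A_\alpha+H_{00}(q,0)_{\alpha\beta}.
\end{equation}
Since $H_{00}$ is symmetric, (iii) follows.

\emph{Sufficiency.} It is enough to prove that $E\in\cV$. Indeed, suppose that $E=E[\ell,H]$. By (ii), $\partial_u^2\ell$ is invertible in the even case and $H_{nn}$ is invertible in the odd case. The map $G\mapsto\widehat G$ of \eqref{Ghat} is a bijection, whose inverse is obtained by exchanging $2/\pi$ and $\pi/2$. In the odd case this holds because the Schur complement of $\widehat G$ is $\frac2\pi\Sigma$. So we can choose $G$ with $\widehat G=H$. We take $F=x$ and $B=G_{xx}$ in the even case, and $F=y$ and $B=G$ in the odd case. Then $L=\ell+\frac12z\cdot Bz$ is regular, and $E_L=E$.

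If $N=1$, then $E=\nabla V+e_1q_1=E[V,e_1]$ by the Poincar\'e lemma. Now let $n\ge1$, and let $\cD$ be the space of all expressions $\sum_{i<n}(-d_t)^i\sigma_i(y)$. We subtract elements of $\cV$ from $E$ until nothing is left. Each subtraction preserves (iii).

\emph{Step 1: reduction to $E\in\cD$.} In the even case, (ii) says that $\partial_u\sigma_n$ is symmetric. Hence $\sigma_n=\partial_u\ell$ for some $\ell(y)$, and $E-E[\ell,0]\in\cD$.

In the odd case, let $C_i(y)$ be the coefficient of $q_{n+1}$ in $\sigma_i$. By (ii), $C_n$ is symmetric. After subtracting $E[0,H]$ with $H_{in}=C_i$ for $0\le i\le n$, we may assume that every $\sigma_i$ depends only on $y$. Put
\[
\Gamma=-\tfrac12\,\partial_u\sigma_n,\qquad \ell=\tfrac12\,u\cdot\sigma_n,\qquad H_{n-1,n}=\Gamma .
\]
Modulo $\cD$, we have
\[
E[\ell,H]=(-d_t)^{n-1}(\Gamma q_{n+1})+(-d_t)^n(\partial_u\ell+\Gamma^Tu).
\]
Here $\partial_u\ell+\Gamma^Tu=\frac12\sigma_n$, and $\Gamma q_{n+1}$ differs from $-\frac12d_t\sigma_n$ by a function of $y$. Thus $E[\ell,H]=(-d_t)^n\sigma_n$ modulo $\cD$, and $E-E[\ell,H]\in\cD$.

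\emph{Step 2: reduction to $E\equiv0$.} An element of $\cD$ satisfies $E\equiv e_0+\sum_{k=1}^{2n-1}e_kq_k$. By (iii), \eqref{rest} and the Poincar\'e lemma, a suitable $\ell=V(q_0)+A(q_0)\cdot q_1$ removes $e_0$ and the skew part of $e_1$. Each remaining term is a sum of terms $c(q_0)q_k$ with $c$ symmetric or skew. The following choices give $E[\ell,H]\equiv c\,q_k$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{llll}
k=2j+1,&0\le j<n,&c\text{ symmetric:}&H_{jj}=(-1)^jc,\\
k=2j+1,&1\le j<n,&c\text{ skew:}&\ell=\frac12(-1)^j\,q_j\cdot c\,q_{j+1},\\
k=2j,&1\le j<n,&c\text{ symmetric:}&\ell=\frac12(-1)^j\,q_j\cdot c\,q_j,\\
k=2j,&1\le j<n,&c\text{ skew:}&H_{j-1,j}=\frac12(-1)^{j-1}c .
\end{array}
\]
All the elements of $\cV$ used in this step lie in $\cD$. Indeed, no block of $H$ has index $n$, and $\partial_u\ell$ depends only on $x$, so that $d_t\partial_u\ell$ is a function of $y$. We may therefore assume that $E\in\cD$ and $E\equiv0$.

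\emph{Step 3: the nonlinear remainder.} Write $E=\sum_{i<n}(-d_t)^i\sigma_i(x,u)$. For $i=n-1,\dots,1$ in turn, subtract the function $\sigma_i(x,0)$ from $\sigma_i$, and subtract its total derivative from $\sigma_{i-1}$. This does not change $E$, and afterwards $\sigma_i(x,0)=0$ for all $i\ge1$. Hence $\sigma_i\equiv c_i(q_0)q_n$ for $i\ge1$, and
\[
0\equiv E\equiv\sigma_0(y)+\sum_{i=1}^{n-1}(-1)^ic_i\,q_{n+i}.
\]
It follows that $\sigma_i\equiv0$ for every $i$.

Regard $\sigma=(\sigma_0,\dots,\sigma_{n-1})$ and $v$ as vectors in $\R^{nd}$. By Taylor's formula,
\[
\sigma^\alpha=\sum_{\beta,\mu}T_{\alpha\beta\mu}(y)\,v^\beta v^\mu,\qquad T_{\alpha\beta\mu}=T_{\alpha\mu\beta},
\]
with smooth coefficients. As in the formula for the Christoffel symbols, set
\[
(H_{xx})_{\alpha\beta}=\sum_\mu\bigl(T_{\alpha\beta\mu}+T_{\beta\alpha\mu}-T_{\mu\alpha\beta}\bigr)v^\mu .
\]
This matrix is symmetric. Also $H_{xx}v=\sigma$, because the last two terms cancel after contraction with $v^\beta$. Hence $E=E[0,H]\in\cV$.
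\end{proof}

\begin{remark}
In odd order one can even take $B$ constant, by using nonlinear functions $F$ as proposed in \cite{Lazo,LFC}. Indeed, the symmetric tensor $G$ is a finite sum of terms $g(y)(d\lambda)^2$ with $\lambda$ a linear function, and
\[
g\,(d\lambda)^2=d(g\lambda)\,d\lambda-dg\,d(\lambda^2/2).
\]
So it suffices to list the functions $\lambda$, $g\lambda$, $g$ and $\lambda^2/2$ as the components of $F$.
\end{remark}

We say that a smooth system $q^{(N)}=f(q,\dots,q^{(N-1)})$ \emph{has a fractional Lagrangian} if it is the limit equation of a regular Lagrangian, solved for the highest derivative. By Theorem~\ref{thm:conv}, all its solutions are then limits of piecewise extremals.

\begin{corollary}[Newtonian systems]\label{cor:newton}
Let $f_0(q)=f(q,0)$ and $f_1(q)=\partial_{\dot q}f(q,0)$. The system $\ddot q=f(q,\dot q)$ has a fractional Lagrangian on $U\times\R^d$ if and only if there is a smooth, symmetric, invertible matrix $M(q)$ such that $e_0=Mf_0$ and $e_1=Mf_1$ satisfy \textup{(iii)}. In particular:
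\begin{itemize}
\item[\textup{(a)}] Every linear system with constant coefficients has a fractional Lagrangian.
\item[\textup{(b)}] Suppose that $f_0,f_1f_0,\dots,f_1^{d-1}f_0$ are linearly independent at $q^*$. Then the system has a fractional Lagrangian with positive definite mass matrix, for all positions near $q^*$ and all velocities.
\end{itemize}
\end{corollary}

\begin{proof}
Given $M$, the expression
\[
E=M(f-q_2)=Mf+(d_tM)q_1-d_t(Mq_1)
\]
satisfies (i)--(iii), and its Lagrangian has $\partial_u^2L_0=M$. Conversely, a fractional Lagrangian gives $E_L=\partial_u^2L_0\,(f-q_2)$. Put $M=\partial_u^2L_0(q,0)$. Then $e_0=Mf_0$, and $e_1-Mf_1=\partial_u^3L_0(q,0)f_0$ is symmetric. So the condition is necessary.

(a) For $f_0=Cq$, take a constant symmetric invertible $M$ such that $MC$ is symmetric. Such a matrix exists for every real square matrix $C$ \cite{TZ}.

(b) Consider the linear map
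\[
M\longmapsto\bigl(Mf_0,\ Mf_1-f_1^TM\bigr)
\]
from symmetric matrices to pairs formed by a vector and a skew matrix. Both spaces have dimension $d(d+1)/2$. If $M$ is in the kernel, then $Mf_1^jf_0=(f_1^T)^jMf_0=0$ for all $j$. So the map is an isomorphism for all $q$ near $q^*$. Define $M(q)$ by requiring its image to be the constant pair $\bigl(f_0(q^*),\,f_1(q^*)-f_1(q^*)^T\bigr)$. Then $M$ is smooth and $M(q^*)=I$. The two forms in (iii) have constant coefficients, so they are closed.
\end{proof}

The hypothesis in (b) holds for an open dense set of values of $(f_0,f_1)$. By contrast, a generic system has no classical Lagrangian $L(t,q,\dot q)$, even locally, already for $d=2$ \cite{Douglas}.

Not every system has a global fractional Lagrangian. For $\ddot q=(1-|q|^2,0)$ in $\R^2$, a potential $V$ with $\nabla V=Mf_0$ would be critical exactly on the unit circle. It would then be constant on the circle and have a critical point inside, which is a contradiction.

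\begin{corollary}[One degree of freedom]\label{cor:scalar}
Let $d=1$.
\begin{itemize}
\item[\textup{(a)}] Every smooth autonomous equation of order one or two has a fractional Lagrangian.
\item[\textup{(b)}] The jerk equation $\dddot q=f(q,\dot q,\ddot q)$ has a fractional Lagrangian if and only if $f$ is a polynomial of degree at most two in $\ddot q$.
\item[\textup{(c)}] For every $k\ge3$ and every smooth $f(q,\dots,q^{(k-1)})$, the equation $(\frac d{dt}+1)^{k-2}(q^{(k)}-f)=0$ has a fractional Lagrangian.
\end{itemize}
\end{corollary}

\begin{proof}
For $d=1$, condition (iii) and the symmetry in (ii) are automatic. This gives (a). It also gives (c), with $n=k-1$ and $q_k=d_tq_n$.

For (b), an expression of order three as in (i) has the form $-d_t(\mu q_2)+c_1q_2+c_0$, where $\mu$, $c_1$ and $c_0$ are functions of $(q_0,q_1)$. Solving it for $q_3$ gives a polynomial of degree at most two in $q_2$. Conversely, let $f=g_2q_2^2+g_1q_2+g_0$, and put $\mu=\exp\bigl(-\int_0^{q_1}g_2(q_0,\tau)\,d\tau\bigr)$. Then
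\[
\mu(f-q_3)=-d_t(\mu q_2)+(q_1\partial_{q_0}\mu+\mu g_1)q_2+\mu g_0
\]
satisfies (i) and (ii).
\end{proof}

By (c), every autonomous scalar equation governs an invariant manifold of a fractional Lagrangian system with one degree of freedom. Along all other solutions of that system, the residual $q^{(k)}-f$ is $e^{-t}$ times a polynomial.

\section{Lagrangians for Dissipative and Chaotic Systems}\label{sec:ex}

The Lagrangians of this section all belong to the class introduced in \cite{LFC}. They are even in $z$, so their piecewise extremals converge at the rate $O(h)$.

\subsection{Example 1: friction, and jerk systems with a nonlinear force}\label{sec:ex1}

For the Lagrangian
\[
L=\frac12\dot q^2-V(q)-\frac{\pi\lambda}4\bigl(\DC q\bigr)^2
\]
we have $\widehat G_{00}=-\lambda$, and the limit equation is $\ddot q+\lambda\dot q+V'(q)=0$. Riewe's idea is thus correct, with a real coefficient and a different normalization.

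The first family considered in \cite{LFC} is $\dddot q+A\ddot q+\dot q=g(q)$. For smooth $g$ it is the limit equation of
\[
L=\frac A2\dot q^2+\int g(q)\,dq+\frac1\pi\bigl(\DC\dot q\bigr)^2-\frac\pi4\bigl(\DC q\bigr)^2,
\]
since $\widehat G=\diag(-1,1)$. In \cite{LFC} the last two coefficients are $-\frac12$ and $\frac12$. With those values the piecewise extremals converge instead to the solutions of $\frac\pi2\dddot q-A\ddot q+\frac2\pi\dot q+g(q)=0$.

\subsection{Example 2: a nonlinear term missed by the formal limit}

For Sprott's equation $\dddot q+A\ddot q-\dot q^2+q=0$ \cite{Sprott}, the Lagrangian proposed in \cite{LFC} is
\[
L=\frac A2\dot q^2-\frac12q^2-\frac12\bigl(\DC\dot q\bigr)^2+\frac12\bigl(\DC q^2\bigr)\bigl(\DC\dot q\bigr).
\]
Here $G_{xx}=0$, $G_{xu}=q$ and $G_{uu}=-1$, so $\Sigma=q^2$. The limit equation is
\[
\frac\pi2\dddot q-A\ddot q-\frac\pi2\dot q^2-q-\Bigl(\frac\pi2-\frac2\pi\Bigr)q^2\dot q=0 .
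\]
Replacing $\DR\,\DC$ by a constant multiple of $d/dt$ can never produce the cubic term, because the contributions it would require cancel. A Lagrangian that does give Sprott's equation is
\[
L=\frac A2\dot q^2-\frac12q^2+\frac1\pi\Bigl(\DC\dot q-\frac12\,\DC q^2\Bigr)^2-\frac\pi{16}\bigl(\DC q^2\bigr)^2 .
\]
Indeed, now $\widehat G_{00}=0$, $\widehat G_{01}=-q$ and $\widehat G_{11}=1$, so $E_L=-(\dddot q+A\ddot q-\dot q^2+q)$.

\subsection{Example 3: the R\"ossler system}

Consider
\[
\dot x_1=-x_2-x_3,\qquad \dot x_2=x_1+\beta x_2,\qquad \dot x_3=\beta+x_3(x_1-c).
\]
With $q=x_2$ we have $x_1=\dot q-\beta q$ and $x_3=-\ddot q+\beta\dot q-q$. This linear change of variables gives the known jerk form of the system (see \cite{Linz}),
\begin{equation}\label{rossler}
\dddot q=\beta\ddot q-\dot q-\beta+(\ddot q-\beta\dot q+q)(\dot q-\beta q-c).
\end{equation}
Put $\sigma=\beta c-1+(1+\beta^2)q-\frac\beta2\dot q$ and
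\begin{equation}\label{Lross}
L=\frac12(c-\beta+\beta q)\dot q^2-\frac16\dot q^3-\beta q-\frac c2q^2-\frac\beta3q^3
+\frac1\pi\bigl(\DC\dot q\bigr)^2+\frac\pi4\,\sigma\,\bigl(\DC q\bigr)^2 .
\end{equation}
Then $\widehat G=\diag(\sigma,1)$, and
\[
E_L=-\dddot q+(\beta-c-\beta q+\dot q)\ddot q-\frac\beta2\dot q^2-\beta-cq-\beta q^2+\sigma\dot q .
\]
The equation $E_L=0$ is \eqref{rossler}.

For $\beta=0.2$ and $c=5.7$, there is a computer-assisted proof of the following fact \cite[Sections 3 and 4]{CAPD}. An iterate of the Poincar\'e map on $\{x_1=0,\ \dot x_1>0\}$ has a compact uniformly hyperbolic invariant set, on which it is conjugate to the full shift on two symbols. In the state variables this section lies in the hyperplane $\dot q=\beta q$, so Corollary~\ref{cor:long}(b) applies. For every sufficiently fine partition, each of these chaotic trajectories is followed for all $t\ge0$ by a piecewise extremal of \eqref{Lross}. This Lagrangian is real, polynomial and autonomous, and it has one degree of freedom.

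\section{Conclusions}\label{sec:concl}

The limit $a\to b$ in Riewe's principle cannot be computed by the formal rule used until now. It can be taken along true extremals joined with continuous momenta, and it then leads to the differential equation \eqref{limit}. Attractors and hyperbolic chaos of this equation are already present at positive mesh.

Theorem~\ref{thm:inv} determines exactly which equations come from regular Lagrangians with left half derivatives of functions. They include all linear Newtonian systems with constant coefficients, generic nonlinear Newtonian systems locally in the position, and all smooth jerk equations that are at most quadratic in the acceleration.

We have not treated degenerate Lagrangians, or Lagrangians that mix several fractional orders. It would be interesting to know whether such Lagrangians can remove the second condition in (iii), or reach jerk equations with an arbitrary dependence on the acceleration.

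\end{document}
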